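\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Particle optimization without spurious minima:\\ two parameters per particle and no more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle gradient descent globally optimizes an equal-weight network of zero-one neurons when each neuron has one trainable parameter, because the loss is displacement convex. This paper asks how many parameters a particle can carry before spurious local minima become unavoidable. For identifiable analytic neurons, the answer is two. If the neuron is the exit distribution of a planar diffusion, then the teacher--student loss has no spurious local minima, for every width, teacher and input distribution. With three or more parameters, every neuron has spurious minima for some teacher and data, at every width $n\geq2$. We also determine the sigmoids that can be trained in both weight and bias without spurious minima: they are the Gaussian and Pearson type IV distribution functions. Thus erf and arctan qualify, while tanh does not. As an application, we prove that particle gradient descent on the energy distance recovers almost every equal-weight Gaussian or Student mixture with unknown locations and scales.
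\end{abstract}

\section{Introduction}

Two-layer neural networks and mixture models are averages of simple components, so training them is an optimization over probability measures~\cite{CB}. In practice, the measure is represented by $n$ particles of equal weight. Given a neuron $\varphi(x,z)$ with input $x$ and parameter $z\in\Omega\subset\R^d$, the particles $w=(w_1,\dots,w_n)$ define
\[
\mu_w=\frac1n\sum_{i=1}^n\delta_{w_i},\qquad f_w(x)=\frac1n\sum_{i=1}^n\varphi(x,w_i).
\]
To recover a teacher $v\in\Omega^n$ from inputs with distribution $\rho$, particle gradient descent is run on
\begin{equation}\label{eq:loss}
L(w)=\int\bigl(f_w(x)-f_v(x)\bigr)^2\,d\rho(x).
\end{equation}

Daneshmand, Lee and Jin~\cite{DLJ} prove that this method succeeds with finitely many particles for displacement convex objectives. Their application, which builds on~\cite{DB}, uses zero-one neurons with weights on a half circle and uniform inputs. In angular coordinates, such a neuron is a step $\mathbf 1\{x>a\}$, the network is the distribution function of the particles, and $L$ is a multiple of the energy distance. Each particle learns one number, the position $a$ of its step.

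What happens if a particle also learns the width of its step, or still more parameters? Displacement convexity offers little here. For $d\geq2$, a continuous displacement convex function is convex along every coupling~\cite{CSS} (see also~\cite{Parker}), so it cannot prefer a measure to the Dirac mass at its mean. We show that the absence of spurious minima nevertheless survives for exactly one more parameter.

\subsection{Main contributions}
Table~\ref{tab} summarizes the results. Student and teacher have the same width throughout, and the particles need not be separated.

\paragraph{Two parameters.} We introduce \emph{diffusion neurons} and prove that two different networks of $n$ such neurons agree at no more than $2n-1$ inputs. It follows that every student other than the teacher has arbitrarily small perturbations that approach the teacher at all inputs simultaneously. This excludes spurious minima for all input distributions at once. For the uniform loss, spurious minima are excluded even for arbitrary targets. For the energy distance, we prove that particle gradient descent converges globally.

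\paragraph{Spurious minima.} No identifiable analytic neuron with three or more parameters has this property. With two parameters, it forces the neuron to solve a possibly degenerate diffusion equation. This yields an exact classification of sigmoidal activations. Equal weights are also needed: an arbitrarily small imbalance creates spurious minima.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Parameters & Neuron & Spurious minima & Result\\\hline
$d=2$ & diffusion neuron (erf, arctan, \dots) & never & Theorem~\ref{thm:benign}\\\hline
$d=2$ & non-Pearson sigmoid (tanh, \dots) & at every width $n\geq3$ & Corollary~\ref{cor:class}\\\hline
$d\geq3$ & any & at every width $n\geq2$ & Theorem~\ref{thm:three}\\\hline
\end{tabular}
\caption{\textit{Landscapes of identifiable analytic neurons.} The first row holds for all teachers and input distributions. The other rows assert that a bad teacher and a bad finite data set exist.}
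\label{tab}
\end{table}

\section{Related works}

Spurious minima are common in teacher--student problems. They occur for ReLU networks with Gaussian inputs~\cite{SS}, and for the likelihood of equal-weight Gaussian mixtures on the line~\cite{JZ}. Recent positive results concern two ReLU neurons with Gaussian inputs~\cite{LLWW} and planar ReLU features with a skip connection~\cite{ZBGL}. Our guarantee holds at every width and does not depend on the input distribution.

The closest landscape results use zero counting on the line. Spurious optima are excluded in~\cite{LKS} for kernel discrepancies with totally positive kernels, and in~\cite{EM} for the likelihood of Gaussian location mixtures. In both works, a component has one nonlinear parameter and a free weight. We treat two nonlinear parameters with frozen equal weights, and we prove that a third is impossible. Fitting means and variances by gradient descent on the energy distance is proposed in~\cite{Zhang}, without a global guarantee.

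A combination of $k$ Gaussian densities has at most $2k-2$ sign changes~\cite{KMV}. Hence the distribution functions of two different $n$-component Gaussian mixtures meet at most $4n-3$ times. For equal weights, our bound is $2n-1$, and it holds for all diffusion neurons. In the language of approximation theory, this is the uniqueness property of a unisolvent family, and our argument for the uniform loss follows that theory~\cite{Rice}.

We borrow two topological ideas. Bounding the critical points of a planar elliptic solution by its boundary maxima is classical~\cite{Al}; we prove the version needed here. Exchanging two points along a loop is the idea behind Mairhuber's theorem~\cite{Ma} on linear interpolation. We exchange particles rather than inputs, and the obstruction appears in dimension three rather than two.

\section{Benign neurons}

A \emph{neuron} is a real analytic function $\varphi:\mathcal X\times\Omega\to\R$, where $\mathcal X\subset\R^D$ and $\Omega\subset\R^d$ are open and connected. It is \emph{identifiable} if, at every width, $f_w=f_v$ implies $\mu_w=\mu_v$. This excludes, for example, linear neurons, which see only the mean of the particles.

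\begin{definition}
A neuron is \emph{benign at width $n$} if every local minimizer of \eqref{eq:loss} on $\Omega^n$ is global, for every teacher $v\in\Omega^n$ and every compactly supported probability measure $\rho$ on $\mathcal X$.
\end{definition}

\subsection{Diffusion neurons}
Let $\HH=\{(a,b):b>0\}$. We think of its boundary as the parameter space of the steps $\mathbf 1\{x>a\}$.

\begin{definition}
A neuron $\varphi:\R\times\HH\to\R$ is a \emph{diffusion neuron} if the following conditions hold.
\begin{itemize}
\item[(D1)] $\varphi(\cdot,z)$ is the distribution function of a probability measure $\omega_z$ on $\R$.
\item[(D2)] $\omega_z\to\delta_a$ weakly as $z\to(a,0)$, and $\omega_z([-R,R])\to0$ for every $R$ as $|z|\to\infty$.
\item[(D3)] All the functions $u=\varphi(x,\cdot)$ solve the same equation. This is either
\[
\tr\bigl(A(z)\nabla^2u\bigr)+\langle B(z),\nabla u\rangle=0
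\]
with $A,B$ continuous and $A$ positive definite, or the heat equation $\partial_bu=b\,\partial_a^2u$.
\end{itemize}
\end{definition}

The name reflects the main source of examples, in which $\omega_z$ is the law of the point where a diffusion started at $z$ leaves $\HH$. For instance, one may take Brownian motion with a constant drift toward the boundary. Several standard activations also arise in this way.

\begin{example}\label{ex}
Let $\sigma$ be a distribution function with density $p$, and put
\begin{equation}\label{eq:sig}
\varphi(x,(a,b))=\sigma(t),\qquad t=\frac{x-a}{b}.
\end{equation}
This is a neuron with weight $1/b$ and bias $-a/b$. Its derivatives in $(a,b)$ are
\begin{equation}\label{eq:der}
\nabla\varphi=-\frac{p(t)}{b}\begin{pmatrix}1\\t\end{pmatrix},\qquad
\nabla^2\varphi=\frac1{b^2}\begin{pmatrix}p'&p+tp'\\p+tp'&2tp+t^2p'\end{pmatrix}.
\end{equation}
Conditions (D1) and (D2) hold. For the standard normal density, $\varphi$ solves the heat equation. For the Pearson type IV densities
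\[
p(t)\propto(1+t^2)^{-m}e^{\kappa\arctan t},\qquad m>\tfrac12,\quad\kappa\in\R,
\]
it solves $b(\partial_a^2u+\partial_b^2u)+\kappa\,\partial_au+(2-2m)\,\partial_bu=0$. This family contains arctan and all Student distribution functions. We call these functions $\sigma$, including the Gaussian one, \emph{Pearson sigmoids}. We use the same name for $\sigma(\lambda t+\tau)$ with $\lambda>0$, which gives the same neuron after a linear change of $(a,b)$.
\end{example}

\section{Optimization with two parameters}

A network of $n$ diffusion neurons has $2n$ parameters. Our first theorem states that any $2n$ samples determine it.

\begin{theorem}\label{thm:cross}
For a diffusion neuron and $w,v\in\HH^n$ with $\mu_w\neq\mu_v$, the function $f_w-f_v$ has at most $2n-1$ zeros.
\end{theorem}

The bound is attained (Lemma~\ref{lem:signs}). For arctan it follows from the addition formula for the tangent, but no such formula is available in general. The proof counts the crossings of $n(f_w-f_v)$ with \emph{all integer levels}. We deform the particles, keeping the crossings, until one particle reaches the boundary and becomes a unit step. Removing this step moves integer levels to integer levels, so only one crossing is lost. This is where equal weights are used.

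\begin{theorem}\label{thm:benign}
Consider a network of $n$ diffusion neurons.
\begin{itemize}
\item[(a)] If $\mu_w\neq\mu_v$, then every neighborhood of $w$ contains a point $w'$ such that $f_{w'}(x)$ lies between $f_w(x)$ and $f_v(x)$ for all $x\in\R$, and
\[
|f_{w'}(x)-f_v(x)|<|f_w(x)-f_v(x)|
\]
for all but at most $2n-1$ inputs $x$.
\item[(b)] For every teacher and every measure $\rho$ for which $L$ is finite, all local minimizers of $L$ are global. In particular, the neuron is benign at every width.
\item[(c)] For every nonempty $X\subset\R$ and every bounded target $g:X\to\R$, all local minimizers of $\sup_{x\in X}|f_w(x)-g(x)|$ are global.
\end{itemize}
\end{theorem}

Part (a) is a substitute for displacement interpolation. On the line, that interpolation moves the distribution function monotonically at every point. Diffusion neurons keep this property locally, although convexity is lost. The theorem covers students and teachers with colliding particles.

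\section{Optimization of the energy distance}

For the neuron \eqref{eq:sig}, $f_w$ is the distribution function of an equal-weight mixture with locations $a_i$ and scales $b_i$. Its energy distance to the teacher is
\[
E(w)=2\int_\R(f_w-f_v)^2\,dx.
\]
We analyze the iteration $w^{(k+1)}=w^{(k)}-\gamma\nabla E(w^{(k)})$, without noise or projections.

\begin{theorem}\label{thm:gd}
Let $\sigma$ be the standard normal distribution function or a type IV sigmoid with mean zero. There is a constant $c>0$, depending only on $\sigma$, with the following property. For every $n$ and almost every teacher $v\in\HH^n$, there is $\beta_0>0$ such that, whenever
\[
0<\beta\leq\beta_0\quad\text{and}\quad0<\gamma\leq cn\beta,
\]
particle gradient descent converges to a permutation of $v$ from almost every initialization with all $b_i>\beta$. The convergence is eventually linear.
\end{theorem}

This applies to Student mixtures with more than one degree of freedom, which is the range where the mean exists. The results of~\cite{DLJ} do not cover $E$. Indeed, placing all particles at the best single component gives a critical point by symmetry, whereas every critical point of a star displacement convex function is optimal.

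\section{Spurious minima}

We now show that diffusion neurons cannot be generalized much further.

\subsection{Three or more parameters}

\begin{theorem}\label{thm:three}
No identifiable neuron with $d\geq3$ parameters is benign at any width $n\geq2$.
\end{theorem}

The theorem allows any input dimension and any analytic architecture within a neuron. Its proof examines a collision of two particles. For a benign neuron, suitable network outputs would form coordinates on the unordered configurations near the collision. The relative position of the two particles lies in $\R^d/\{\pm1\}$, which is a plane for $d=2$ but is not a manifold for $d\geq3$.

\subsection{Two parameters}

\begin{theorem}\label{thm:two}
Suppose that an identifiable neuron with $d=2$ is benign at some width $n\geq3$. Then for every $z\in\Omega$ there is a nonzero pair $(A,B)$, with $A$ positive semidefinite, such that
\[
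\tr\bigl(A\nabla_z^2\varphi(x,z)\bigr)+\langle B,\nabla_z\varphi(x,z)\rangle=0\qquad\text{for all }x\in\mathcal X.
\]
\end{theorem}

Thus the equation in (D3) is necessary, up to the degeneracy and regularity of its coefficients.

\subsection{Applications for neural networks}

For sigmoidal activations, the necessary and sufficient conditions coincide.

\begin{corollary}\label{cor:class}
Let $\sigma$ be an analytic distribution function with positive density, and suppose that the neuron \eqref{eq:sig} is identifiable. If $\sigma$ is a Pearson sigmoid, the neuron is benign at every width. Otherwise, it is not benign at any width $n\geq3$. The second case includes the logistic function, and hence tanh.
\end{corollary}

Finally, the equal weights of the particle formulation cannot be relaxed to nearly equal weights.

\begin{proposition}\label{prop:weights}
Fix a Pearson sigmoid and $n\geq2$. Replace the weights $1/n$, in both student and teacher, by fixed weights $\lambda_1,\dots,\lambda_n$. If these are sufficiently close to $1/n$ and not all equal, then the loss has a spurious local minimizer for some teacher and some finitely supported $\rho$.
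\end{proposition}

\section{Discussions}

The favorable landscape of the zero-one network in~\cite{DLJ} extends to particles with a second parameter, provided that their steps are smoothed by a diffusion. It does not extend to a third parameter.

Several questions remain. Theorem~\ref{thm:gd} does not bound the time spent near saddles, and we do not know whether a variant runs in time polynomial in $n$. For a general $\rho$, Theorem~\ref{thm:benign} excludes local minima but does not prevent particles from drifting to the boundary of $\HH$. Our results for the squared loss assume a realizable target. Lastly, the negative results choose the data adversarially, so a neuron with many parameters may still behave well for a particular input distribution.

\appendix

\section{Proof of Theorem~\ref{thm:cross}}

In Appendices A and B, $\varphi$ is a diffusion neuron.

\subsection{Critical points}

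\begin{lemma}\label{lem:saddle}
Let $u$ be a nonconstant analytic solution of the equation in (D3), with a critical point $z$. There are four arcs leaving $z$, disjoint except at $z$, along which $u-u(z)$ has the signs $+,-,+,-$ in cyclic order. In particular, $u$ has no local extremum.
\end{lemma}

\begin{proof}
In the elliptic case, the lowest nonzero Taylor term $P$ of $u-u(z)$ has degree $q\geq2$ and satisfies $\tr(A(z)\nabla^2P)=0$. In suitable linear coordinates, $P(h)=\operatorname{Re}(\alpha h^q)$ with $h\in\mathbb C$ and $\alpha\neq0$. Four short rays serve as the arcs.

In the heat case, put $s=b^2/2$, so that $\partial_su=\partial_a^2u$, and write $z=(a_0,s_0)$. The function $u(\cdot,s_0)$ is nonconstant, since otherwise all derivatives of $u$ at $z$ vanish. Thus $u(a,s_0)-u(z)$ has a leading term $C(a-a_0)^q$ with $C\neq0$. Criticality gives $q\geq3$. By the equation and Taylor's formula,
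\[
u(a_0+\epsilon y,s_0-\epsilon^2/2)-u(z)=C\epsilon^q\mathrm{He}_q(y)+O(\epsilon^{q+1}).
\]
The Hermite polynomial $\mathrm{He}_q$ has $q$ simple real roots. Four values of $y$ at which it alternates in sign give the arcs.
\end{proof}

\begin{lemma}\label{lem:critical}
Let $u=\sum_{j=1}^Nc_j\varphi(x_j,\cdot)$ with distinct $x_j$ and $(c_j)\neq0$. Suppose that $N\leq2k$, or that $N=2k+1$ and $\sum_jc_j=0$. Then $u$ has fewer than $k$ critical points.
\end{lemma}

\begin{proof}
Identify $\HH\cup\R\cup\{\infty\}$ with a closed disc in the plane. We have $u(z)=\int g\,d\omega_z$ with $g=\sum_jc_j\mathbf 1_{(-\infty,x_j]}$. On the boundary circle, $g$ is a nonconstant step function whose set $J$ of jumps has at most $2k+1$ points. By (D2), $u(z)\to g(\xi)$ as $z$ tends to a boundary point $\xi\notin J$. In particular, $u$ is nonconstant. Call an arc between consecutive jumps a \emph{peak} if $g$ is larger there than on the adjacent arcs. There are at most $k$ peaks. Mark one point in each.

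\emph{Step 1. Every component $U$ of $\{u>c\}$ has in its closure a boundary point $\xi\notin J$ with $g(\xi)>c$.} Otherwise, the upper limit of $u|_U$ is at most $c$ at every point of $\partial U\setminus J$. Fix $z_0\in U$ and $M>\max g-c$. Since $\omega_{z_0}$ has no atoms, there is a union $I$ of small open arcs around the jumps with $M\omega_{z_0}(I)<u(z_0)-c$. The function $u(z)-M\omega_z(I)$ is an analytic solution of (D3). It exceeds $c$ at $z_0$, and its upper limit is at most $c$ on all of $\partial U$. It is therefore nonconstant and has a maximum in $U$, contradicting Lemma~\ref{lem:saddle}.

Applying Step 1 to $-u$ gives the corresponding statement for $\{u<c\}$.

\emph{Step 2. A graph on the peaks.} Suppose that $u$ has $k$ critical points. Let $z$ be one of them. Each of its two positive arcs can be continued inside $\{u>u(z)\}$ to a boundary point where $g>u(z)$, by Step 1. Continue along the circle, without decreasing $g$, to the marked point of a peak. The two resulting paths form an edge through $z$ that joins two peaks, possibly equal.

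The resulting multigraph has $k$ edges and at most $k$ vertices, so it contains a cycle. Let $\Gamma$ be the corresponding closed curve. Among the critical points that define its edges, choose $z$ with the smallest value $c=u(z)$. Then $\Gamma$ passes through $z$ exactly once, along the two positive arcs. It avoids $\{u<c\}$ and the open boundary arcs where $g<c$.

\emph{Step 3. A contradiction.} Near $z$, the two negative arcs lie on opposite sides of $\Gamma$. The winding numbers of $\Gamma$ around their points therefore differ by one. By Step 1, however, each negative arc can be joined inside $\{u<c\}$ to a boundary point where $g<c$, and from there to the exterior of the disc. Both winding numbers are thus zero.
\end{proof}

Taking transposes in Lemma~\ref{lem:critical} gives two interpolation properties for distinct $z_1,\dots,z_k\in\HH$.
\begin{itemize}
\item[(H1)] The $2k$ functions $\partial_a\varphi(\cdot,z_i)$ and $\partial_b\varphi(\cdot,z_i)$ uniquely interpolate any values at any $2k$ inputs.
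\item[(H2)] Together with the constant function, they do so at any $2k+1$ inputs.
\end{itemize}

\subsection{Counting crossings}

Fix signs $s_1,\dots,s_k\in\{\pm1\}$, and write $h_z(x)=\sum_is_i\varphi(x,z_i)$ for $z\in\HH^k$. A \emph{collision} is a configuration with two equal particles.

\begin{lemma}\label{lem:open}
For distinct $x_1,\dots,x_{2k}$, the map $G(z)=(h_z(x_j))_j\in\R^{2k}$ is open on the set of configurations in which no two particles of opposite sign coincide.
\end{lemma}

\begin{proof}
Partition this set according to which particles coincide. On each part, $h_z$ is a combination of distinct neurons with nonzero coefficients, so $G$ is an immersion by (H1). Hence the fibers of $G$ are countable. Each point $z$ is therefore the center of arbitrarily small balls $U$ with $G(z)\notin G(\partial U)$.

Away from collisions, the Jacobian determinant is nonzero by (H1). Its sign is constant, because the space of $k$ distinct points in $\HH$ is connected. The image of the collisions is a null set. Thus, arbitrarily close to $G(z)$, there are values attained in $U$ all of whose preimages are regular and have the same sign. The Brouwer degree of $G|_U$ is consequently nonzero near $G(z)$. Hence $G(U)$ is a neighborhood of $G(z)$.
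\end{proof}

A function \emph{alternates} at an increasing sequence of points if its values there are nonzero and consecutive values have opposite signs.

\begin{lemma}\label{lem:sine}
For any $\theta\in\R$ and $z\in\HH^k$, the function $\sin\pi(\theta+h_z)$ does not alternate at $k+2$ points.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k\leq1$, the function $\theta+h_z$ is monotone and varies by at most one, which proves the claim.

Let $k\geq2$, and suppose that there is an alternation at $k+2$ points. Enlarge these to a set $X$ of $2k$ points, and define
\[
G(\theta,z)=(\theta+h_z(x))_{x\in X}.
\]
Alternation persists under small perturbations. By (H2), $G$ is a submersion away from collisions. The collisions in $\R\times\HH^k$ have dimension $2k-1$, so their image is null. We can thus choose an attained value $y\in\R^{2k}$ that retains the alternation and whose fiber $G^{-1}(y)$ contains no collision.

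This fiber is not compact. Otherwise, $\theta+h_z(x_0)$ would have a maximum on it for an input $x_0\notin X$. This is impossible, since the values on $X\cup\{x_0\}$ are local coordinates by (H2).

Since $\theta$ is bounded on the fiber, there is a sequence in the fiber along which some particle leaves every compact subset of $\HH$. Pass to a subsequence on which $\theta$ and all values $\varphi(x,z_i)$, $x\in X$, converge, and each $z_i$ converges in $\HH\cup\R\cup\{\infty\}$. The limiting sum still equals $y$ on $X$. We remove, one at a time, the terms whose particles tend to the boundary.

If $z_i\to\infty$, its term is constant on $X$ by (D2), and we absorb it into $\theta$. If $z_i\to(a,0)$, its term is $0$ to the left of $a$ and $s_i$ to the right. Removing it preserves the sine on the left and reverses its sign on the right. After discarding the first alternation point in $[a,\infty)$, if there is one, the remaining points still alternate.

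Each removal costs at most one point. We end with $k'<k$ particles in $\HH$ and an alternation at $k'+2$ points, contradicting the induction hypothesis.
\end{proof}

A function $r$ \emph{weakly alternates} at $x_0<\dots<x_N$ if the numbers $(-1)^jr(x_j)$ are all nonnegative or all nonpositive.

\begin{lemma}\label{lem:weak}
If $w,v\in\HH^n$ and $\mu_w\neq\mu_v$, then $f_w-f_v$ does not weakly alternate at $2n+1$ points.
\end{lemma}

\begin{proof}
After canceling common particles and decreasing $n$, we may assume that $\mu_w$ and $\mu_v$ have disjoint supports. Write $n(f_w-f_v)=h_z$ with $k=2n$. By Lemma~\ref{lem:open}, a perturbation of $z$ turns a weak alternation at $x_0<\dots<x_k$ into an alternation.

Since $h_z\to0$ at $-\infty$, adding a small constant $\theta$ of sign opposite to $h_z(x_0)$ gives an alternation at $k+2$ points. Each of them lies in a maximal interval on which $\theta+h_z$ has constant sign, and this interval has a zero as an endpoint. Move the point toward that zero until $|\theta+h_z|<1$. Then $\sin\pi(\theta+h_z)$ alternates at $k+2$ points, contradicting Lemma~\ref{lem:sine}.
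\end{proof}

Any $2n$ zeros, together with one more point, form a weak alternation. This proves Theorem~\ref{thm:cross}. It also shows that diffusion neurons are identifiable.

\section{Proof of Theorem~\ref{thm:benign}}

\begin{lemma}\label{lem:signs}
Let $P$ be a polynomial of degree $2n-1$ with distinct real roots. Every neighborhood of $w\in\HH^n$ contains a point $w'$ such that $f_{w'}-f_w$ has the same sign as $P$ everywhere.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:open}, we can make $\delta=f_{w'}-f_w$ vanish at the roots and have the sign of $P$ at one more point. By Theorem~\ref{thm:cross}, $\delta$ has no other zeros. Suppose it had the same sign on both sides of some root. Then all the roots, together with a nearby point on each side of that root, would contradict Lemma~\ref{lem:weak}.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $S\subset\R$ be finite. Every neighborhood of $w$ contains a point $w'$ with the following property at each $x\in S$. If $f_w(x)\neq f_v(x)$, then $f_{w'}(x)$ lies strictly between them. Otherwise, it equals their common value.
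\end{lemma}

\begin{proof}
Put $r=f_w-f_v$. We may assume that $r$ does not vanish on all of $S$. We construct a set $T$ of simple roots for a polynomial with the same signs as $r$ on $S$. First include the zeros of $r$ in $S$. Next, consider points $x<x'$ of $S$ that are consecutive among those where $r\neq0$, and let $l$ be the number of points of $S$ between them. If $(-1)^lr(x)r(x')<0$, add a root in $(x,x')\setminus S$. Otherwise, mark the successor of $x$ in $S$.

Then $\pm\prod_{t\in T}(x-t)$ has the required signs. Moreover, $r$ weakly alternates at the unmarked points of $S$, and there are $|T|+1$ of them. Hence $|T|\leq2n-1$ by Lemma~\ref{lem:weak}. Add roots to the right of $S$ until there are $2n-1$. Lemma~\ref{lem:signs} now gives arbitrarily small changes of $f_w$ with the signs of $-r$ on $S$.
\end{proof}

\paragraph{Part (a).} Let $U\subset\HH^n$ be a small closed ball centered at $w$ that contains no permutation of $v$ and no other permutation of $w$. For a finite set $S$ with $|S|\geq2n$, define the nonempty compact set
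\[
K_S=\{w'\in U:\ f_{w'}(x)\text{ lies between }f_w(x)\text{ and }f_v(x)\text{ for all }x\in S\}.
\]
Minimize $\sum_{x\in S}|f_{w'}(x)-f_v(x)|$ over $K_S$. The minimum is positive by Theorem~\ref{thm:cross}. By Lemma~\ref{lem:finite}, it is not attained in the interior of $U$. Thus $K_S\cap\partial U\neq\emptyset$.

These compact sets decrease as $S$ grows, so they have a common point $w'$. Then $f_{w'}$ lies between $f_w$ and $f_v$ everywhere. Since $\mu_{w'}\neq\mu_w$, it equals $f_w$ at no more than $2n-1$ inputs.

\paragraph{Part (b).} Suppose that $L(w)>0$. If $\rho$ is concentrated on a finite set, Lemma~\ref{lem:finite} gives arbitrarily close points with smaller loss. Otherwise, part (a) does.

\paragraph{Part (c).} Let $w$ have loss $\ell$, and suppose that some $v$ has loss $\ell-2\eta$ with $\eta>0$. Put $r=f_w-f_v$. The set $K=\{|r|\geq\eta\}$ is compact. It contains every $x\in X$ with $|f_w(x)-g(x)|>\ell-\eta$, and at such points $r$ has the sign of $f_w-g$.

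Apply Lemma~\ref{lem:signs} with roots at the sign changes of $r$ and all remaining roots to the right of $K$. We obtain $\delta=f_{w'}-f_w$ with $\delta r<0$ on $K$. For $w'$ close to $w$, we have $\|\delta\|_\infty<\eta/2$, since pointwise convergence to a continuous distribution function is uniform. The loss of $w'$ is then at most $\max\{\ell-\min_K|\delta|,\ \ell-\eta/2\}<\ell$. \qed

\section{Proof of Theorem~\ref{thm:gd}}

We use two known results on gradient descent with stepsize $\gamma<1/\ell$, in a forward invariant open convex set where the Hessian has norm at most $\ell$. First, if the iterates stay in a compact set near which the objective is analytic, they converge to a critical point~\cite{AMA}. Second, the initializations that converge to a \emph{strict saddle}, meaning a critical point with a negative Hessian eigenvalue, form a null set~\cite{LSJR,PP}.

\paragraph{Convergence to a critical point.} The density $p$ extends holomorphically to a region $|\operatorname{Im}t|<c_0(1+|\operatorname{Re}t|)$, where it has Gaussian decay or decays as $|t|^{-2m}$. Here $m>1$, since the mean exists. Hence $w\mapsto f_w-f_v$ is analytic with values in $L^2$, and $E$ is analytic.

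By \eqref{eq:der}, we have $\|\nabla\varphi\|_{L^1}\leq C$ and $\|\nabla\varphi\|_{L^2}^2+\|\nabla^2\varphi\|_{L^1}\leq C/b$, where $C$ denotes constants depending only on $\sigma$. On the convex set $\mathcal R=\{w:b_i>\beta\text{ for all }i\}$, this gives
\[
|\partial_{w_i}E|\leq\frac Cn,\qquad\|\nabla^2E\|\leq\frac{C}{n\beta}.
\]

Let $Z$ have distribution $\sigma$. Since $\E Z=0$, we have $\E[Zh(Z)]\geq0$ for every bounded increasing $h$. Keeping only the $i$th neuron of $f_w$ therefore yields
\[
\frac n4\,\partial_{b_i}E=\E\bigl[Z(f_v-f_w)(a_i+b_iZ)\bigr]
\leq\E\bigl[Z\bigl(f_v(a_i+b_iZ)-f_v(a_i)\bigr)\bigr]-\frac1n\E[Z\sigma(Z)].
\]
The first term on the right tends to zero as $b_i\to0$, uniformly in $a_i$, and $\E[Z\sigma(Z)]>0$. Choose $\beta_0$ such that $\partial_{b_i}E<0$ whenever $b_i\leq2\beta_0$.

For small $c$, the stepsize is below the inverse Hessian bound, and a step changes each $b_i$ by less than $\beta$. Thus $\mathcal R$ is forward invariant and $E$ does not increase. The sublevel sets of $E$ are bounded. Indeed, if $a_i\geq0$, then $1-f_w\geq(1-\sigma(1))/n$ on $(-\infty,a_i+b_i]$, while $1-f_v\to0$ at $+\infty$. The case $a_i\leq0$ is symmetric. The iterates therefore converge to a critical point, which lies in $\mathcal R$ by the choice of $\beta_0$.

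\paragraph{Critical points without collisions.} For $w$ with distinct particles, let $T_w$ be the span of the $2n$ functions in (H1). A nonzero continuous function $r\in L^2$ orthogonal to $T_w$ has at least $2n$ sign changes. We recall the classical argument~\cite{KS}. If $r$ has fewer, take a unit-norm element of $T_w$ with $2n-1$ zeros, placed at the sign changes of $r$ and at further points far to the right. By (H1), it changes sign exactly at these zeros. Sending the further points to $+\infty$ gives a nonzero limit $h\in T_w$, which we may orient so that $rh\geq0$. Since $h$ has finitely many zeros, $\int rh>0$.

At a critical point, $f_w-f_v$ is orthogonal to $T_w$. Theorem~\ref{thm:cross} then gives $\mu_w=\mu_v$.

\paragraph{Critical points with collisions.} Fix a pattern of multiplicities with $q<n$ distinct locations $z_1,\dots,z_q$, where $z_1$ is occupied at least twice. Let $w$ be a critical point with this pattern, and put
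\[
r=f_w-f_v,\qquad u(z)=\int r(x)\bigl(\varphi(x,z)-\varphi(x,z_1)\bigr)\,dx.
\]
Then $u$ solves (D3), and $\nabla u(z_l)=0$ for all $l$. When two particles at $z_1$ move with velocities $h$ and $-h$, the second derivative of $E$ is $\frac8n\langle h,\nabla^2u(z_1)h\rangle$.

Suppose that $w$ is not a strict saddle. Then $\nabla^2u(z_1)$ is positive semidefinite. In the elliptic case, the equation forces this matrix to vanish. In the heat case, it gives $\partial_a^2u(z_1)=0$. In both cases $\partial_a\partial_bu(z_1)=0$. Thus $r$ is orthogonal to the $2q+1$ functions
\begin{equation}\label{eq:list}
\partial_a\varphi(\cdot,z_l),\quad\partial_b\varphi(\cdot,z_l)\quad(1\leq l\leq q),\qquad\partial_a\partial_b\varphi(\cdot,z_1).
\end{equation}

These functions are linearly independent. The first $2q$ are independent by (H1). In the Gaussian case, the last one has a quadratic rather than affine prefactor, and distinct Gaussians are independent over the polynomials, as their tails show. In the type IV case, $p$ has exactly one singularity $\zeta$ in the upper half-plane. Continue the functions analytically toward $x_*=a_1+b_1\zeta$. The last one grows as $|x-x_*|^{-m-1}$, while the others are $O(|x-x_*|^{-m})$.

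Replacing $\partial_a$ by a difference quotient shows that each combination of \eqref{eq:list} is a limit of combinations of gradients at $q+1\leq n$ distinct locations. By (H1), it has at most $2n-1$ sign changes. If $v$ has distinct particles, no nonzero combination is therefore orthogonal to $T_v$.

Equivalently, the $2q+1$ orthogonality equations have a surjective derivative with respect to $v$. Their solutions $(z_1,\dots,z_q,v)$ form a manifold of dimension $2q+2n-(2q+1)=2n-1$, whose projection to $v$ is null. There are finitely many patterns. Hence, for almost every teacher, all critical points with collisions are strict saddles.

Almost every trajectory thus converges to a permutation of $v$. The Hessian there is a positive multiple of the Gram matrix of the functions in (H1). It is positive definite, so the convergence is eventually linear. \qed

\section{Proofs for Section 6}

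For a finite set $X\subset\mathcal X$, put $\Psi_X(w)=(f_w(x))_{x\in X}$. A \emph{fiber} is a level set of such a map. Let $\Delta\subset\Omega^n$ be the set of collisions.

We use two facts from real analytic geometry. A compact semianalytic set has a finite partition into connected analytic manifolds, called strata, compatible with any given semianalytic subset~\cite{BM}. A compact one-dimensional analytic set is a finite graph in which every vertex has even degree~\cite{Su}, so it contains a simple closed curve. We set $\dim\emptyset=-1$.

\subsection{Fibers of benign neurons}

In this subsection, $\varphi$ is identifiable and benign at width $n$.

\begin{lemma}\label{lem:isolated}
If $w$ is an isolated point of a fiber, then the fiber consists of the permutations of $w$.
\end{lemma}

\begin{proof}
Otherwise, take a teacher $v$ with $\Psi_X(v)=\Psi_X(w)$ and $f_v(x_0)\neq f_w(x_0)$ for some $x_0$. Choose a closed ball $U$ around $w$ that meets the fiber only at $w$, and on which the output at $x_0$ differs from $f_v(x_0)$. Let $\rho$ be uniform on $X$ with probability $1-\epsilon$, and equal to $\delta_{x_0}$ with probability $\epsilon$. Then $L(w)=O(\epsilon)$, while $L$ stays bounded away from zero on $\partial U$. For small $\epsilon>0$, the minimum of $L$ on $U$ is interior. It is positive, whereas $L(v)=0$.
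\end{proof}

Given finitely many strata in $\Omega^n$, call an input $x$ \emph{good} if $w\mapsto f_w(x)$ is nonconstant on each stratum of positive dimension. Good inputs are dense. Indeed, each such stratum contains two points with different measures, and their networks agree only on a closed nowhere dense set of inputs. Fixing the output at a good input lowers the dimension of every stratum of positive dimension.

\begin{lemma}\label{lem:compact}
Let $Z$ be a compact, relatively open subset of a fiber. If $|Z\cap\Delta|\leq1$ or $\dim(Z\cap\Delta)\leq\dim Z-2$, then $Z$ is finite.
\end{lemma}

\begin{proof}
If $\dim Z\geq2$, either hypothesis gives $\dim(Z\cap\Delta)\leq\dim Z-2$. Stratify $Z$ compatibly with $\Delta$, and choose a good input. By Sard's theorem, there is an output value that is attained and regular on a stratum of top dimension, and is not attained on any stratum of dimension zero. Intersect $Z$ with this level set. The result is compact and relatively open in a fiber, its dimension is exactly one less, and it satisfies the same inequality.

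It therefore suffices to exclude the case $\dim Z=1$ and $|Z\cap\Delta|\leq1$. Here $Z$ contains a simple closed curve $C$. For a good input $x$, all level sets of $g(w)=f_w(x)$ in $Z$ are finite. By Lemma~\ref{lem:isolated}, points of $C$ with the same value of $g$ are permutations of one another.

Let $w^+$ maximize $g$ on $C$. The maximum is locally strict, so there are pairs of distinct points of $C$, on opposite sides of $w^+$ and converging to it, with equal values of $g$. Along a subsequence, one nontrivial permutation relates the points of every pair. It fixes $w^+$, so $w^+\in\Delta$. A minimizer of $g$ on $C$ lies in $\Delta$ for the same reason. These two points are distinct, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

Suppose that $\varphi$ is identifiable and benign at width $n\geq2$, with $d\geq3$.

\paragraph{Choice of inputs.} Let $\Delta_0$ be the manifold of configurations with $w_1=w_2$ and no other coincidence. Its dimension is $(n-1)d$. Choose $w^0\in\Delta_0$ and a finite set $X_0$ to maximize the rank of $\Psi_{X_0}|_{\Delta_0}$ at $w^0$. This rank is $(n-1)d$. Otherwise, the constant rank theorem gives a curve in $\Delta_0$ along which $\Psi_{X_0}$ is constant. By maximality, every other output is constant along it as well, contradicting identifiability. We may thus take $|X_0|=(n-1)d$.

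In a small closed ball around $w^0$, the fiber of $\Psi_{X_0}$ through $w^0$ has dimension $d$. Adding $d$ successive good inputs makes it finite. We obtain a set $X$ with $|X|=nd$ for which $w^0$ is isolated in its fiber. Write $\Psi=\Psi_X$, and let $\tau$ exchange $w_1$ and $w_2$. Choose an open ball $U$ centered at $w^0$, small enough that:
\begin{itemize}
\item $\Psi(w^0)\notin\Psi(\partial U)$;
\item the identity and $\tau$ are the only permutations relating points of $U$;
\item $\Psi$ embeds $\Delta\cap U$ as a graph $\Gamma$ over the coordinates in $X_0$.
\end{itemize}
Take an open neighborhood $W$ of $\Psi(w^0)$ in $\R^{nd}$ that is disjoint from $\Psi(\partial U)$, and such that $W\setminus\Gamma$ is homeomorphic to the product of a ball and a punctured $d$-ball. Since $d\geq3$, the set $W\setminus\Gamma$ is simply connected. Put $V=U\cap\Psi^{-1}(W)$. The map $\Psi:V\to W$ is proper.

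\paragraph{Exchanging two particles.} Each level set of $\Psi$ in $V$ is compact, is relatively open in a fiber, and meets $\Delta$ at most once. By Lemmas~\ref{lem:compact} and~\ref{lem:isolated}, every nonempty one has the form $\{w,\tau w\}$. Thus
\[
\Psi:V\setminus\Delta\longrightarrow W\setminus\Gamma
\]
is proper and locally injective. It is a local homeomorphism by invariance of domain, and hence a covering with two sheets. The base is simply connected, so $w$ and $\tau w$ lie in different components of $V\setminus\Delta$.

On the other hand, consider the configurations $w^0+(h,-h,0,\dots,0)$ for a small $h\neq0$. Rotating $h$ to $-h$ joins such a configuration to its image under $\tau$ inside $V\setminus\Delta$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Suppose that no such pair $(A,B)$ exists at $z$. Let $\mathcal J$ be the span of the pairs $(\nabla_z\varphi(x,z),\nabla_z^2\varphi(x,z))$ over $x\in\mathcal X$, and put $N=\dim\mathcal J\leq5$. The case $A=0$ shows that the gradients span $\R^2$.

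The space $\mathcal J_0=\{H:(0,H)\in\mathcal J\}$ contains a positive definite matrix. Otherwise, separation gives a nonzero positive semidefinite $A$ orthogonal to $\mathcal J_0$. On $\mathcal J$, the quantity $\tr(AH)$ is then a linear function of the gradient, which supplies $B$.

Choose a set $X$ of $N$ inputs whose pairs form a basis of $\mathcal J$. After an invertible linear transformation, the increments $\varphi(x,z+h)-\varphi(x,z)$, $x\in X$, become
\[
h+O(|h|^2),\qquad Q_l(h)+O(|h|^3)\quad(1\leq l\leq N-2).
\]
Here the $Q_l$ are linearly independent quadratic forms, and $Q_1$ is positive definite. Substitute $w_i=z+\epsilon h_i$ and rescale the outputs. As $\epsilon\to0$, the map $\Psi_X$ then converges in $C^1$ on compact sets to
\[
M(h_1,\dots,h_n)=\Bigl(\sum_ih_i,\ \sum_iQ_1(h_i),\ \dots,\ \sum_iQ_{N-2}(h_i)\Bigr).
\]

The map $M$ is proper. Its image has nonempty interior, because $n\geq3$ points in the plane can have any mean and any positive definite covariance. By Sard's theorem, some attained value $y$ is regular both for $M$ and for its restriction to each subspace $\{h_i=h_j\}$.

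Take a closed ball containing $M^{-1}(y)$ in its interior. On this ball, for small $\epsilon$, the value $y$ remains attained and regular, also for the restrictions, and it is not attained on the boundary. We obtain a compact, relatively open subset $Z$ of a fiber with
\[
\dim Z=2n-N\geq1,\qquad\dim(Z\cap\Delta)\leq\dim Z-2.
\]
This contradicts Lemma~\ref{lem:compact}. \qed

\subsection{Proof of Corollary~\ref{cor:class}}

Pearson sigmoids are benign by Example~\ref{ex} and Theorem~\ref{thm:benign}. Conversely, suppose that the neuron is benign at some width $n\geq3$. Theorem~\ref{thm:two} at $z=(0,1)$ and \eqref{eq:der} give
\[
Q(t)p'(t)=P(t)p(t),\qquad Q(t)=A_{11}+2A_{12}t+A_{22}t^2\geq0,\qquad\deg P\leq1.
\]
The polynomial $Q$ is nonzero, since $A=0$ would force $B=0$. A real root of $Q$ would be double. As $p'/p$ has no real pole, this would force $P=0$ and a constant density, which is impossible.

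If $Q$ is constant, integrability makes $p$ Gaussian. Otherwise, $Q$ is an irreducible quadratic. After an affine change of $t$, we get $p'/p=(\kappa-2mt)/(1+t^2)$. This is a type IV density, and integrability gives $m>1/2$.

For the logistic function, $p'/p=-\tanh(t/2)$ is not rational, so it remains to check identifiability. Cancel the common neurons of two networks with different measures, and choose a remaining neuron $(a,b)$ with the smallest $b$. Among the remaining neurons, only its copies have a pole at $a+i\pi b$, and they all belong to the same network. Hence the networks differ. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}

Fix a teacher $v$ with distinct particles and a set $X$ of $2n$ inputs. Let $\tau$ exchange two indices with different weights. At equal weights, $\Psi_X(\tau v)=\Psi_X(v)$, and the Jacobian at $\tau v$ is invertible by (H1). For nearby weights $\lambda$, the implicit function theorem gives a point $w$ near $\tau v$ that agrees with the teacher on $X$ and is isolated in its fiber.

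The measures $\sum_i\lambda_i\delta_{w_i}$ and $\sum_i\lambda_i\delta_{v_i}$ differ, since two unequal weights have changed places. Their networks differ too, because the functions $\partial_x\varphi(\cdot,z)=-\partial_a\varphi(\cdot,z)$ at distinct points $z$ are independent by (H1). The construction in the proof of Lemma~\ref{lem:isolated} now gives a spurious local minimizer. \qed

\end{document}
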